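# Convergence of SPSA for Every Coercive Lipschitz Function Under Regular Additive Noise and Suitable Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study two-measurement simultaneous perturbation stochastic approximation (SPSA) with Bernoulli perturbations, step sizes of order $k^{-\alpha}$, and perturbation sizes of order $k^{-\gamma}$, where $0<2\gamma<\alpha\le1$. The observation noise is additive, centered and i.i.d., with an exponential moment and finite Fisher information. If $\alpha<6\gamma-1$, then for every coercive Lipschitz function on $\mathbb R^d$, with probability 1, the function values converge and every limit point is stationary for the limiting subdifferential. No convexity, definability, chain rule, or Sard condition is needed. If moreover $\gamma>1/3$, $\alpha+d(\alpha-2\gamma)<1$, and the function is semialgebraic, then every limit point is a local minimizer. For everywhere positive noise densities, we show that the first result fails when $d\ge2$, $\alpha=1$ and $\gamma<1/3$, and that the second fails when $\alpha+d(\alpha-2\gamma)>1$.**

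***Index Terms*—Gibbs measure, limiting subdifferential, nonconvex nondifferentiable optimization, SPSA.**

## I. INTRODUCTION

Spall's SPSA algorithm [19] minimizes a function using two noisy measurements per iteration. Its classical theory requires a smooth objective. He, Fu, and Marcus [9] asked whether differentiability can be dropped, and treated convex functions by interpreting SPSA as a subgradient method. This note considers the same question for Lipschitz functions with no further structure.

In that generality, even exact subgradients do not ensure convergence: a bounded subgradient sequence can have only noncritical limit points [2]. For definable functions, the limit points of the stochastic subgradient method are Clarke stationary [4]. However, they need not be stationary for the smaller limiting subdifferential [14], [15]. Gaussian noise prevents convergence to any one prescribed point of that kind, again for definable functions [15]. Convergence to local minimizers is known for generic definable functions that are weakly convex or subdifferentially regular [1], [3]. For general Lipschitz functions, methods based on continuous randomized smoothing yield Clarke stationarity [7], [17].

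We show that ordinary SPSA has stronger guarantees, and that they come from its observation noise. From a fixed $\theta_1\in\mathbb R^d$, the algorithm is

$$\theta_{k+1}=\theta_k-a_k\Delta_k\frac{f(\theta_k+c_k\Delta_k)-f(\theta_k-c_k\Delta_k)+\xi_k}{2c_k},\tag{1}$$

where $\xi_k$ is the difference of the two observation errors. The following conditions are assumed throughout.

- **A.1)** $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $f(x)\to\infty$ as $|x|\to\infty$.
- **A.2)** $a_k=a_1k^{-\alpha}$ and $c_k=c_1k^{-\gamma}$, with $a_1,c_1>0$ and $0<2\gamma<\alpha\le1$. We write $\beta=\alpha-2\gamma$.
- **B.1)** The $\Delta_k$ are i.i.d. and uniform on $\{-1,1\}^d$.
- **B.2)** The $\xi_k$ are i.i.d., independent of $\{\Delta_k\}$, with mean $0$, variance $\sigma^2$, and $Ee^{t|\xi_k|}<\infty$ for some $t>0$. They have an absolutely continuous density $q$ with $\int (q')^2/q<\infty$.

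Gaussian, Laplace, and logistic noises satisfy B.2). If the measurements are exact, one can add such noise to them.

The main result is Proposition 2. If $\alpha<6\gamma-1$, then with probability 1 (w.p.1), $f(\theta_k)$ converges and all limit points are stationary in the limiting sense. For $\alpha=1$, the condition is $\gamma>1/3$.

Proposition 3 concerns local minima and assumes $\gamma>1/3$. It requires $\alpha+(2d-1)\beta<1$ for general $f$, and only $\alpha+d\beta<1$ for semialgebraic $f$. It needs no genericity or nondegeneracy condition. These gains violate Spall's condition $\sum a_k^2/c_k^2<\infty$, but they satisfy the weaker gain conditions in [9]. Proposition 4 shows, for positive $q$, that neither the threshold $\gamma=1/3$ (for $\alpha=1$, $d\ge2$) nor the threshold $\alpha+d\beta=1$ can be moved.

The proofs do not use a differential inclusion. Instead, we show that (1) nearly preserves the measure $e^{-f(x)/T_k}dx$, where $T_k$ is proportional to $a_k/c_k^2$. The bias of the gradient estimate need not be small at any given point. It is, however, a derivative of a small function, and the noise averages it out.

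The connection with annealing goes back to [6], [16]; see also [13], [22]. We borrow the variance argument for nonreversible chains [5], path bounds for Poincaré inequalities [10], and the sublevel-set view of local minima [8]. A one-dimensional threshold for escape from degenerate saddles appears in [11]. The new ingredient is Lemma 1, which makes these tools available for (1) when $f$ is only Lipschitz.

## II. GIBBS MEASURES AND REFORMULATION OF THE SPSA ALGORITHM

A vector $g$ is a *Fréchet subgradient* of $f$ at $x$ if $f(y)\ge f(x)+g\cdot(y-x)+o(|y-x|)$. We call $x$ *stationary* if there are Fréchet subgradients $g_n\to0$ at points $x_n\to x$. Equivalently, the limiting subdifferential at $x$ contains $0$ [18, Def. 8.3]. The stationary points form a closed set and are Clarke stationary. For convex $f$, they are the minimizers.

We first explain why the subgradient reformulation of [9] cannot be used. The subgradient in [9, Lemma 1] depends on $\Delta_k$, so the resulting direction noise need not be centered. In fact, [9, Prop. 2], which allows zero noise, is false as stated. A related obstruction for coordinate differences appears in [12].

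*Example:* Let $d\ge3$. Choose a unit vector $v$ outside the span of any two sign vectors, and let $\Pi$ be the orthogonal projection onto $v^\perp$. Put $u_\Delta=\Pi\Delta/|\Pi\Delta|$ and

$$f(x)=\max_\Delta\Big[u_\Delta+\epsilon\Big(\frac{v\cdot\Delta}{|\Pi\Delta|}u_\Delta-v\Big)\Big]\cdot x .$$

The $u_\Delta$ are distinct. Hence, for small $\epsilon>0$, we have $f(\pm c\Delta)=c|\Pi\Delta|$ for all $c>0$. Noise-free SPSA started at $0$ never moves, although $f(tv)=-\epsilon t$.

In the rest of this section and in Section III, assume $\alpha<3\gamma$, that is, $\beta<\gamma$. Define

$$T_k=\frac{\sigma^2a_k}{8c_k^2}\asymp k^{-\beta},\qquad \delta_k=k^{\beta-\gamma}\log k+k^{\gamma-1/2}.$$

For a level $u\in\mathbb R$ and a temperature $T>0$, define

$$\pi_T(dx)=e^{(u-f(x))/T}dx,\qquad \mathcal E_T(\psi)=\int_{|z|\le3\sqrt d}\int\big(\psi(x+Tz)-\psi(x)\big)^2\pi_T(dx)\,dz .$$

Let $P_i$ be the transition kernel of step $i$, and write $\mu(\psi)=\int\psi\,d\mu$. Fix a basis $\Delta^1,\dots,\Delta^d$ of $\mathbb R^d$ consisting of sign vectors. The positive constants $C$ and $\kappa$ may change from line to line, but never depend on $k$ or $u$. The index $k$ is always taken sufficiently large.

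***Lemma 1:*** Let $\pi=\pi_{T_k}$ and $M=\lceil k^{2\gamma}\rceil$. Let $Q$ be a product of at most $M$ consecutive kernels $P_i$ with $|i-k|\le k^{\gamma+1/2}$. Then, as measures,

$$|\pi Q-\pi|\le C\delta_k\pi .\tag{2}$$

Moreover, for bounded Borel $\psi$ with bounded support,

$$|\pi Q(\psi^2)-\pi(\psi^2)|\le C\delta_k\,\pi(\psi^2)^{1/2}\,\mathcal E_{T_k}(\psi)^{1/2}.\tag{3}$$

*Proof:* Measure space in units of $T_k$. Up to a constant factor, $\pi$ has density $e^{-F}$, where $F(x)=(f(T_kx)-u)/T_k$ is $L$-Lipschitz. Put $h=k^{-2\gamma}$, $\rho=k^{\beta-\gamma}$, and $\varepsilon=k^{\gamma-1/2}$. Note that $\sqrt h\le\rho$ and $Mh\le2$. Step $i$ becomes

$$x\mapsto x-h_i\,\partial_\Delta F_\Delta(x)\,\Delta+Z,\qquad F_\Delta(x)=\frac12\int_{-1}^1F(x+t\rho_i\Delta)\,dt .$$

Here $\partial_\Delta=\Delta\cdot\nabla$, $h_i=a_i/T_k\asymp h$, $\rho_i=c_i/T_k\asymp\rho$, and $Z=-a_i\xi_i\Delta/(2c_iT_k)$. The vector $Z$ is symmetric, and

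$$EZZ^T=2h_i(T_i/T_k)I=2h_i(1+O(\varepsilon))I .$$

Also, $|F-F_\Delta|\le C\rho$, and $\partial_\Delta F_\Delta$ is bounded and $C/\rho$-Lipschitz.

Write $\|\psi\|=\pi(|\psi|)$. Translation by $z$ increases this norm by a factor of at most $e^{L|z|}$. For $t\in[0,1]$, composition with $x\mapsto x-th_i\partial_\Delta F_\Delta(x)\Delta$ at most doubles it, since this map is bi-Lipschitz with Jacobian $1+O(h/\rho)$. Let $N_i$ be the kernel of $x\mapsto x+Z$.

*Step 1: Smoothing by the noise.* Stam's inequality [20] states that reciprocal Fisher information is superadditive for independent summands. Thus a sum of $n\le M$ noise steps in one direction $\Delta$ has a one-dimensional density $g$ with Fisher information at most $C/(nh)$. Given the directions, any sum of at most $M$ noise steps has bounded exponential moments of each fixed order. Cauchy–Schwarz then gives

$$\int|g'(s)|e^{L\sqrt d|s|}ds\le C(nh)^{-1/2}.\tag{4}$$

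This bounds the operator norm of $\partial_\Delta$ composed with those $n$ steps.

Now apply $t\le M$ of the kernels $N_i$ to $\varphi\in C_c^\infty$. Except with probability $Ce^{-\kappa t}$, every basis direction is drawn at least $2+2^{-d-1}t$ times. In that case, split the steps in each basis direction into two nearly equal groups. Convolutions commute, so (4) can be used once for each derivative. The result therefore decomposes as $\varphi'+\varphi''$, with

$$\|\nabla^r\varphi'\|\le C((t+1)h)^{-r/2}\|\varphi\|\quad(r=1,2),\qquad\|\varphi''\|\le Ce^{-\kappa t}\|\varphi\|.\tag{5}$$

*Step 2: One step.* Let $\psi$ be smooth, with $\psi$ and its derivatives in $L^1(\pi)$. Integrating along the drift segment gives

$$\|(P_i-N_i)\psi\|\le Ch\|\nabla\psi\|.\tag{6}$$

The same computation with (4) for $n=1$, together with $E(e^{L|Z|}-1)\le C\sqrt h$, gives

$$\|(P_i-N_i)\psi\|+|\pi((P_i-I)\psi)|\le C\sqrt h\,\|\psi\|.\tag{7}$$

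For a finer estimate, use the symmetry of $Z$:

$$\begin{aligned}\pi((N_i-I)\psi)&=-\tfrac12E\int\big(e^{-F(x+Z)}-e^{-F(x)}\big)\big(\psi(x+Z)-\psi(x)\big)dx\\&=h_iE\,\pi(\partial_\Delta F\,\partial_\Delta\psi)+O\big(h\varepsilon\|\nabla\psi\|+h^{3/2}\|\nabla^2\psi\|\big).\end{aligned}$$

For the second line, write the first factor as $\int_0^1Z\cdot\nabla(e^{-F})(x+tZ)\,dt$, translate $x$ by $-tZ$, and expand only $\psi$. Expanding $\psi$ also gives

$$\pi((P_i-N_i)\psi)=-h_iE\,\pi(\partial_\Delta F_\Delta\,\partial_\Delta\psi)+O\big(h^{3/2}\|\nabla^2\psi\|\big).$$

After integration by parts, the two main terms add up to

$$-h_iE\int(F-F_\Delta)\,\partial_\Delta\big(e^{-F}\partial_\Delta\psi\big)\,dx .$$

Since $|F-F_\Delta|\le C\rho$, we conclude that

$$|\pi((P_i-I)\psi)|\le Ch\big[(\rho+\varepsilon)\|\nabla\psi\|+\rho\|\nabla^2\psi\|\big].\tag{8}$$

*Step 3: Iteration.* Relabel the factors of $Q$ as $P_1,\dots,P_n$. Put $\nu_j=\pi P_1\cdots P_j-\pi$, and let $e_j$ be the least constant with $|\nu_j|\le e_j\pi$. It is finite because each $P_i$ is bounded on $L^1(\pi)$. With $\varphi_j=N_{j+1}\cdots N_n\varphi$, telescoping gives

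$$\nu_n(\varphi)=\sum_{j=1}^n\Big[\nu_{j-1}\big((P_j-N_j)\varphi_j\big)+\pi\big((P_j-I)\varphi_j\big)\Big].\tag{9}$$

Decompose each $\varphi_j$ as in (5). Apply (6) and (8) to the first part, and (7) to the second. Summing, we obtain

$$e_n\le C(\rho\log M+\varepsilon)+C\sum_{t=1}^n(h/t)^{1/2}e_{n-t}.$$

Choose $\Lambda$, independent of $k$, such that $C\sum_{t\ge1}(h/t)^{1/2}e^{-\Lambda ht}\le1/2$. Induction gives $e_n\le C\delta_ke^{\Lambda hn}$, which proves (2).

Derivatives commute with the $N_i$. Hence (9), (6), (8), and (2) also give

$$|\nu_n(\varphi)|\le C\delta_k\big(\|\nabla\varphi\|+\|\nabla^2\varphi\|\big).$$

Apply this to the mollification $\varphi$ of $\psi^2$ at unit scale, and apply (2) to $\psi^2-\varphi$. Each of $\|\psi^2-\varphi\|$, $\|\nabla\varphi\|$, and $\|\nabla^2\varphi\|$ is at most $C\int_{|z|\le1}\|\psi^2(\cdot+z)-\psi^2\|\,dz$. Cauchy–Schwarz now gives (3). ∎

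***Lemma 2:*** With $\pi$, $M$, $i$, and $\psi$ as in Lemma 1,

$$\pi\big(P_i(\psi^2)-(P_i\psi)^2\big)\ge\kappa M^{-1}\mathcal E_{T_k}(\psi).$$

*Proof:* Use the same units, and call the left side $W$. Put $\omega(z)=\|\psi(\cdot+z)-\psi\|_{L^2(\pi)}$.

The density $q$ is bounded below on some interval, and the drift is $o(\sqrt h)$. So, given $\Delta$, the next point is $x+t\Delta$, where $t$ has density at least $\kappa/\sqrt h$ on an interval. This interval has length $\kappa\sqrt h$, lies within $C\sqrt h$ of $0$, and can be chosen independently of $x$. Write the variance as half the mean squared difference of two independent copies. This gives, for each $\Delta$,

$$W\ge\kappa h^{-1/2}\int_{|t|\le\kappa\sqrt h}\omega(t\Delta)^2dt .$$

Let $z=\sum_bz_b\Delta^b$ with $|z|\le3\sqrt d$. Choose an integer $n\asymp h^{-1/2}$ so that $|z_b|/n\le\kappa\sqrt h$ for all such $z$. Since $\omega(z+z')\le\omega(z)+e^{L|z|/2}\omega(z')$, we have $\omega(z)\le Cn\sum_b\omega(z_b\Delta^b/n)$. Squaring and integrating over $z$ gives

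$$\int_{|z|\le3\sqrt d}\omega(z)^2dz\le Cn^3h^{1/2}W\le CMW.\qquad∎$$

## III. BASIC DESCENT ESTIMATES

Let $S$ be a bounded Borel set. We call $\lambda\ge0$ an *escape rate of $S$ at time $k$* if

$$\mathcal E_T(\psi)\ge\lambda\,\pi_T(\psi^2)$$

for all $T\in[T_{2k},T_k]$ and all bounded Borel $\psi$ vanishing off $S$. This does not depend on $u$, and $0$ is always an escape rate.

***Lemma 3:*** Let $A\subset S\subset\{f\le u\}$ be bounded Borel sets. Let $\lambda$ be an escape rate of $S$ at time $k$, and let $k\le l\le2k$. For $k\le i\le l$, put

$$\psi_i(x)=P(\theta_i,\dots,\theta_l\in S,\ \theta_l\in A\mid\theta_i=x).$$

Then, with constants independent of $A$, $S$, and $\lambda$,

$$\pi_{T_k}(\psi_k^2)\le C\exp\big\{(C\delta_k^2-\kappa\lambda)(l-k)k^{-2\gamma}\big\}\,\pi_{T_l}(A).\tag{10}$$

*Proof:* Consider a block $[k,k']$ with $k'\le\min(l,k+k^{\gamma+1/2})$. Write $\pi$ and $\mathcal E$ for the quantities at temperature $T_k$. For $i$ in the block, set

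$$\mu_i=\frac1M\sum_{j=0}^{M-1}\pi P_{i-j}\cdots P_{i-1},$$

where the term $j=0$ is $\pi$. By (2), $|\mu_i-\pi|\le C\delta_k\pi$. Also,

$$\mu_iP_i=\mu_{i+1}+M^{-1}(\pi P_{i-M+1}\cdots P_i-\pi).$$

Since $\psi_i=1_SP_i\psi_{i+1}$, (3) and Lemma 2 give

$$\begin{aligned}\mu_i(\psi_i^2)&\le\mu_{i+1}(\psi_{i+1}^2)+\frac1M\Big[C\delta_k\pi(\psi_{i+1}^2)^{1/2}\mathcal E(\psi_{i+1})^{1/2}-\kappa\mathcal E(\psi_{i+1})\Big]\\&\le\Big(1+\frac{C\delta_k^2-\kappa\lambda}{M}\Big)\mu_{i+1}(\psi_{i+1}^2).\end{aligned}$$

Multiply these inequalities over the block, and replace $\mu_i$ by $\pi$ at both ends, at the cost of a factor $e^{C\delta_k}$. Because $\pi_{T_k}\le\pi_{T_{k'}}$ on $\{f\le u\}$, we can start a new block at $k'$.

At most $1+C(l-k)k^{-\gamma-1/2}$ blocks cover $[k,l]$. Their costs are absorbed in (10), since $\delta_kk^{-\gamma-1/2}\le\delta_k^2k^{-2\gamma}$. ∎

An *exit chain* for $S$ at scale $T$ is a sequence $y_0,\dots,y_n$ with $|y_{j+1}-y_j|\le T$ and $\operatorname{dist}(y_n,S)>\sqrt d\,T$.

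***Lemma 4:*** Suppose that, for each $T\in[T_{2k},T_k]$, every $y_0\in S$ starts an exit chain.

1. If the chains satisfy $f(y_j)\le f(y_0)-j\tau T$ for a fixed $\tau>0$, then $S$ has an escape rate $\kappa(\tau)>0$ at time $k$.
2. If they satisfy $f(y_j)\le f(y_0)$ and $n\le n_0$, then $S$ has the escape rate $\kappa T_k^d/(n_0V)$ at time $k$. Here $V>0$ is any upper bound on the volume of the $\sqrt d\,T_k$-neighborhood of $S$.

*Proof:* Partition $\mathbb R^d$ into cubes of side $T$. For each cube $J$ meeting $S$, take a chain from some $y_0\in J\cap S$. Let $B_j$ be the closed ball of radius $\sqrt d\,T$ about $y_j$. Let $\mathcal E(B_j)$ be the part of $\mathcal E_T(\psi)$ in which $x\in B_j$.

Take independent uniform points $X_j\in B_j$. Then $\psi(X_0)=\sum_{j<n}(\psi(X_j)-\psi(X_{j+1}))$. We have $J\subset B_0$, and the density of $\pi_T$ varies by a bounded factor on each $B_j$. Minkowski's inequality therefore gives

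$$\pi_T(1_J\psi^2)^{1/2}\le C\sum_{j<n}e^{(f(y_j)-f(y_0))/(2T)}\mathcal E(B_j)^{1/2}.$$

In case 1, Cauchy–Schwarz gives $\pi_T(1_J\psi^2)\le C\sum_je^{-j\tau/2}\mathcal E(B_j)$. For fixed $j$, a point belongs to $B_j$ for at most $C(j+1)^d$ cubes $J$. Summing over $J$ proves the claim.

In case 2, take a shortest admissible chain. Its nonconsecutive points are more than $T$ apart, so its balls have bounded overlap. Hence $\pi_T(1_J\psi^2)\le Cn_0\mathcal E_T(\psi)$. There are at most $V/T^d$ cubes $J$. ∎

Set $w_k=T_k\log^2k$. By B.2) and the Borel–Cantelli lemma, w.p.1,

$$|\theta_{k+1}-\theta_k|=O(a_kc_k^{-1}\log k)=o(T_k).\tag{11}$$

***Proposition 1:*** Assume $\alpha<3\gamma$.

1. W.p.1, for all large $k$ and all $l\in[k,2k]$,
$$f(\theta_l)\le f(\theta_k)+w_k+CT_k\delta_k^2(l-k)k^{-2\gamma}.\tag{12}$$
2. Let $U$ be a bounded Borel set. Suppose that, for all large $k$ and all $v\in T_k\mathbb Z$, the set $U\cap\{|f-v|\le3w_k\}$ has an escape rate $\lambda_k(v)\in[\delta_k^2\log^3k,\,1]$ at time $k$. Let $v_k$ be a point of $T_k\mathbb Z$ nearest to $f(\theta_k)$. Then w.p.1, for all large $k$, there is an $l$ with
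$$0\le l-k\le Ck^{2\gamma}(\log^2k)/\lambda_k(v_k)\tag{13}$$
such that $\theta_l\notin U$ or $f(\theta_l)\le f(\theta_k)-w_k$.

*Proof:* We first bound the law of $\theta_k$. Let $G_k$ be the event that $\Delta^1,\dots,\Delta^d$ occur consecutively among the last $\lceil C\log k\rceil$ directions before time $k$. Choose $C$ so that $P(G_k^c)\le k^{-2}$.

Condition on these directions and on the state before such a run. Each step of the run changes one basis coordinate by an amount with conditional density at most $Cc_k/a_k$. So the state after the run has density at most $C(c_k/a_k)^d$. Each later step is a bi-Lipschitz map with Jacobian at least $1/2$, followed by an independent translation. It therefore at most doubles this bound. Hence

$$P(G_k,\ \theta_k\in dx)\le k^Cdx.\tag{14}$$

Consider polynomially many events concerning $\theta_k,\theta_{k+1},\dots$. Suppose that their conditional probabilities $\psi(x)$, given $\theta_k=x$, vanish outside $B=\{|x|\le2k\}$ and satisfy

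$$\int\psi^2dx\le k^Ce^{-\log^2k}.\tag{15}$$

By (14), Cauchy–Schwarz, and Borel–Cantelli, w.p.1 none of them occurs for large $k$. By (11), the iterates up to time $2k$ lie in $B$ for large $k$.

For part 1, write the right side of (12) as $f(\theta_k)+g$. Let $l$ be the first index at which (12) fails, and let $u$ be the least point of $T_k\mathbb Z$ with $u\ge f(\theta_l)$. The path starts in $\{f\le u-g\}$, stays in $S=B\cap\{f\le u\}$, and ends in $A=S\cap\{f\ge u-T_k\}$.

The density of $\pi_{T_k}$ is at least $e^{g/T_k}$ on the starting set, while that of $\pi_{T_l}$ is bounded on $A$. Thus (10) with $\lambda=0$ gives (15), if the constant in (12) is large enough. There are only polynomially many relevant pairs $(u,l)$.

For part 2, take $A=S=U\cap\{|f-v|\le3w_k\}$ and $u=v+3w_k$. Let $l-k=\lceil C_1k^{2\gamma}(\log^2k)/\lambda_k(v)\rceil$. This is at most $k$, because $\delta_k^2\ge k^{2\gamma-1}$. On $S$, the density of $\pi_{T_k}$ is at least $1$, and that of $\pi_{T_l}$ is at most $e^{12\log^2k}$. For large $C_1$, (10) again gives (15).

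Hence the path is outside $S$ at some time in $[k,l]$. For $v=v_k$, (12) keeps $f$ below $v_k+3w_k$ during this period. The path must therefore leave $U$ or go below $v_k-3w_k$. ∎

## IV. CONVERGENCE OF THE SPSA ALGORITHM

***Proposition 2:*** Assume A.1), A.2), B.1), and B.2).

1. If $\alpha<6\gamma-1$, then w.p.1 the sequence $\{\theta_k\}$ is bounded, $f(\theta_k)$ converges, and every limit point of $\{\theta_k\}$ is stationary.
2. Suppose only that $\alpha<3\gamma$, and that the values of $f$ at stationary points form a set with empty interior. Then the same conclusions hold almost surely on the event that $\{\theta_k\}$ is bounded.

*Proof:* The hypothesis of part 1 implies $\alpha<3\gamma$, since $2\alpha\le1+\alpha<6\gamma$.

*Step 1: Descent away from stationary points.* Let $K$ be a compact set with no stationary point. There are $r,\tau>0$ such that all Fréchet subgradients at points within $3r$ of $K$ have norm greater than $2\tau$. For $y$ within $2r$ of $K$ and $T<r$,

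$$\min_{|z-y|\le T}f(z)\le f(y)-\tau T.\tag{16}$$

Otherwise, $f(z)+\tau|z-y|^2/T$ would attain its minimum over this ball at an interior point. This would give a Fréchet subgradient of norm at most $2\tau$.

Let $U$ be the $r$-neighborhood of $K$. From any point of $U\cap\{|f-v|\le3w_k\}$, repeated use of (16) produces an exit chain of total length $O(w_k)<r$. By Lemma 4, part 2 of Proposition 1 applies with a constant escape rate.

During the $n=O(k^{2\gamma}\log^2k)$ steps allowed in (13), the step sizes sum to $O(w_k)$. Each coordinate of the accumulated noise, divided by $T_k$, has moment generating function at most $\exp(Cnk^{-2\gamma})$ at $\pm1$. By Doob's inequality and Borel–Cantelli, the displacement during these steps is $O(w_k)$ for all large $k$, w.p.1.

In particular, a path starting in $K$ stays in $U$ during these steps. Thus w.p.1, for every large $k$ with $\theta_k\in K$, there is an $l>k$ such that

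$$f(\theta_l)\le f(\theta_k)-w_k,\qquad\max_{k\le i\le l}|\theta_i-\theta_k|+\sum_{i=k}^{l-1}a_i\le Cw_k.\tag{17}$$

We call $[k,l]$ a *phase*. We will use (17) for only countably many sets $K$.

*Step 2: Convergence of the values.* In part 1, apply (12) on the intervals $[2^jk,2^{j+1}k]$ and sum over $j$. This gives

$$\sup_{l\ge k}f(\theta_l)-f(\theta_k)\le C\big(k^{-\beta}+k^{1+\alpha-6\gamma}\big)\log^2k\to0 .$$

Since $f$ is bounded below, $f(\theta_k)$ converges. By A.1), the iterates are bounded.

In part 2, the set of stationary values is closed, by A.1). Suppose that the bounded sequence $f(\theta_k)$ does not converge. Then it crosses upward, infinitely often, some rational interval $[v,v']$ containing no stationary value. Take $K=f^{-1}([v,v'])$. By (11), a late crossing enters $K$ at a value $v+o(1)$. Successive phases then keep $f$ below $v+o(1)$ until it falls below $v$. So the crossing cannot be completed, a contradiction.

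*Step 3: Stationarity.* Suppose that a limit point $x^*$ is not stationary. Choose a closed ball $K$ with rational center and radius that contains no stationary point and has $x^*$ in its interior. Start at a late time when $\theta_k$ is near $x^*$, and run successive phases for as long as they start in $K$.

If the phases never stop, then (17) and $\sum a_i=\infty$ force $f(\theta_k)$ to be unbounded below. If they stop, the path has moved at least a fixed positive distance. By (17), $f$ has then decreased by at least a fixed positive amount. Both cases contradict Step 2. ∎

*Remark:* Let $f$ be Lipschitz on a compact convex set $H$, with projection $\Pi_H$. Apply (1) to $\tilde f(x)=f(\Pi_Hx)+\operatorname{dist}(x,H)$. This function satisfies A.1) and requires measurements only in $H$. Outside $H$, it decreases at unit rate toward $H$. If $f$ is convex, then near any nonminimizer it also decreases within $H$ at a uniform rate. In that case, the stationary points of $\tilde f$ are the constrained minimizers. Part 1 therefore also solves the constrained convex problem of [9], under our noise and gain conditions.

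We next turn to local minima.

***Proposition 3:*** Assume A.1), A.2), B.1), B.2), and $\gamma>1/3$. Suppose that either

- $\alpha+(2d-1)\beta<1$, or
- $f$ is semialgebraic and $\alpha+d\beta<1$.

Then w.p.1, $\lim f(\theta_k)$ lies in the closure of the set of local minimum values of $f$. If the set of local minimizers has finitely many connected components, as it does for semialgebraic $f$, then w.p.1 all limit points lie in one of these components.

In particular, under these hypotheses, $f(\theta_k)\to\min f$ w.p.1 whenever every local minimizer is global.

*Proof:* Part 1 of Proposition 2 applies. For $\epsilon\ge0$, let $\Gamma_\epsilon(x)$ be the connected component of $\{f\le f(x)+\epsilon\}$ that contains $x$. Define

$$D(x)=f(x)-\min_{\Gamma_0(x)}f .$$

A decreasing intersection of compact connected sets is connected, so $\Gamma_\epsilon(x)\downarrow\Gamma_0(x)$ as $\epsilon\downarrow0$. For $\epsilon>0$ and $y$ near $x$, we have $\Gamma_0(y)\subset\Gamma_\epsilon(x)$. It follows that $D$ is upper semicontinuous.

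*Step 1: $\liminf D(\theta_k)=0$ w.p.1.* Fix a rational $\eta>0$, and let $U=\{x:D(x)\ge\eta,\ |x|\le1/\eta\}$. Each $y\in U$ is joined within $\Gamma_0(y)$ to a point of value at most $f(y)-\eta$, by a chain of at most $CT^{-m}$ links of length at most $T$. The exponent $m$ is obtained as follows.

- In general, $m=d$ works. Nonconsecutive points of a shortest chain are more than $T$ apart, and all lie in a fixed bounded set.
- For semialgebraic $f$, $m=1$ works. Two points in one component of a semialgebraic subset of a ball can be joined in that subset by a curve of bounded length. The bound depends only on the radius and on the complexity of the subset [21, Ch. 4]. The sublevel sets of $f$ have bounded complexity.

In both cases, the hypothesis reads

$$2\gamma+(d+m)\beta<1.\tag{18}$$

Let $V_k(v)$ be the volume of $\{x:|f(x)-v|\le4w_k,\ |x|\le1+1/\eta\}$. By Lemma 4, the set $U\cap\{|f-v|\le3w_k\}$ has escape rate

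$$\lambda_k(v)=\frac{\kappa T_k^{d+m}}{V_k(v)+T_k^d}.$$

From (18) and $\gamma>1/3$, we get $\beta<1/6$ and $2(\gamma-\beta)>1-2\gamma$. Hence $\delta_k^2\le Ck^{2\gamma-1}$. By (18), part 2 of Proposition 1 applies.

Suppose that $\theta_i\in U$ for all $i\in[k,2k]$. Apply Proposition 1 repeatedly, from time $k$ until time $3k/2$ is passed. Each application takes $o(k)$ steps and lowers $f$ by at least $w_k/2$.

There are therefore at most $C/w_k$ applications, and their bands have bounded overlap. The denominators of their escape rates sum to at most $C+CT_k^d/w_k\le C$. By (13), their total duration is at most

$$Ck^{2\gamma}T_k^{-d-m}\log^2k=o(k).$$

This contradicts a total duration of at least $k/2$. Since the iterates are bounded and $\eta$ is arbitrary, the claim follows.

*Step 2: Identification of the limit.* Take iterates $y_n\to y$ with $D(y_n)\to0$. Choose $\epsilon_n\downarrow0$ so small that a minimizer $z_n$ of $f$ on $\Gamma_{\epsilon_n}(y_n)$ satisfies

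$$f(y_n)-D(y_n)-1/n\le f(z_n)\le f(y_n).$$

Every point of $\Gamma_0(z_n)$ minimizes $f$ on $\Gamma_{\epsilon_n}(y_n)$ and is interior to that set. It is therefore a local minimizer. Since $f(z_n)\to f(y)=\lim f(\theta_k)$, the first assertion follows.

Each local minimum value is the minimum of $f$ on a rational ball, so there are only countably many. Thus $f$ is constant on every connected set of local minimizers. It follows that $\Gamma_0(z_n)$ is a connected component of the set of local minimizers.

If there are finitely many such components, then $\Gamma_0(z_n)$ equals a fixed set $\Phi$ along a subsequence. This set is a component of $\{f\le f(y)\}$, and it lies in $\Gamma_\epsilon(y)$ for every $\epsilon>0$. Hence $\Phi=\Gamma_0(y)$. The limit set of $\{\theta_k\}$ is connected by (11), contains $y$, and lies in $\{f=f(y)\}$. It is therefore contained in $\Phi$. ∎

Finally, we show that restrictions on the gains are needed.

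***Proposition 4:*** Assume A.2), B.1), and B.2), with $q>0$ everywhere.

1. If $d\ge2$ and $\alpha>3\gamma$, there is a piecewise linear $f$ satisfying A.1) for which $\theta_k$ converges with positive probability to a nonstationary point.
2. If $\gamma>1/3$ and $\alpha+d\beta>1$, there is a semialgebraic $f$ satisfying A.1), with exactly one local minimizer, for which $\theta_k$ converges with positive probability to a different point.

*Proof:* See the Appendix. ∎

## V. CONCLUSION

With regular additive noise and $2\gamma<\alpha<6\gamma-1$, $\alpha\le1$, SPSA has only stationary limit points on every coercive Lipschitz function. Division by $c_k$ amplifies the noise enough to average out the bias caused by nondifferentiability. For semialgebraic functions, $\gamma>1/3$, and positive noise densities, convergence to local minimizers is governed by the line $\alpha+d(\alpha-2\gamma)=1$.

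We have not decided the boundary cases $\alpha=3\gamma$ and $\alpha+d\beta=1$. We do not claim that the condition $\alpha<6\gamma-1$ is optimal for $\alpha<1$, or that the coefficient $2d-1$ is optimal. The results are asymptotic, and the constants grow rapidly with $d$. Noise whose law depends on $\theta$, and projection of the iterates themselves, would require extensions of Lemma 1.

## APPENDIX

*Proof of Proposition 4:* Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. In each case, we construct sets $\Omega_k$ and functions $V_k\ge0$ with the following properties for large $k$:

- $E[V_{k+1}(\theta_{k+1})\mid\theta_k=x]\le V_k(x)+\epsilon_k$ for $x\in\Omega_k$, where $\sum\epsilon_k<\infty$;
- $V_k(\theta_k)\ge1/2$ at the first exit from the sets $\Omega_k$;
- $V_k\le1/8$ on a nonempty open subset of $\Omega_k$.

By optional stopping, a path in that open subset at a large time $k_0$ never exits, with probability at least $1/2$. The law of $\theta_{k_0}$ has full support, because $q>0$ and the last $d$ directions may form a basis. Thus, with positive probability, $\theta_k\in\Omega_k$ for all $k\ge k_0$.

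**Part 1.** Let

$$f(s,y)=\min\{\,|s|+\|y\|_1,\ \ 5\|y\|_1+|s-1|-1\,\}.$$

A Fréchet subgradient of $f$ is a subgradient of each active piece. Both pieces are active at $0$. Hence all Fréchet subgradients near $0$ have norm at least $1$, and $0$ is not stationary.

Let $\Omega_k=\{|x|<c_k/4\}$ and $b_k=a_k/c_k$. On $\Omega_k$, both measurements see the first piece, so

$$\theta_{k+1}=\theta_k-b_k\Delta_k(\Delta_k\cdot\theta_k+\xi_k/2).$$

For an integer $p\ge1$, Taylor's formula and Young's inequality give

$$E[\,|\theta_{k+1}|^{2p}\mid\theta_k]\le(1-b_k)|\theta_k|^{2p}+Cb_k^{p+1}.$$

Since $kb_k\to\infty$, we may take $V_k=(4|x|/c_k)^{2p}$ and $\epsilon_k=Cb_k(a_k/c_k^3)^p$. This is summable for large $p$. A path that never exits converges to $0$.

**Part 2.** We choose $\eta>0$ small and then an integer $p$ large. Put $r=k^{-\eta}$.

Let $\chi$ be a concave, piecewise polynomial $C^2$ function with $\chi(t)=t$ on $[0,1/2]$ and $\chi=1$ on $[3/2,\infty)$. Define $f_0=|y|\chi(s_+/|y|)$, with $f_0=0$ when $y=0$. This Lipschitz function has the following properties:

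- It is nondecreasing in $s$ and in $|y|$, and equals $s_+$ where $s\le|y|/2$.
- $\frac23\min(s_+,|y|)\le f_0\le\min(s_+,|y|)$.
- On $\{f_0>0\}$, it is $C^2$, with $|\nabla f_0|\ge\kappa_0>0$ and $|\nabla^2f_0|\le C/f_0$.

Set $f=f_0+G(s)+H(|y|)$. Here $G$ and $H$ are coercive, piecewise polynomial $C^1$ functions whose derivatives at $t$ are bounded in absolute value by $\min(|t|^p,\kappa_0/(4d))$. We require $G'<0$ on $(-\infty,1)\setminus\{0\}$, $G'>0$ on $(1,\infty)$, and $H'>0$ on $(0,\infty)$.

The only local minimizer is $(1,0)$, and the only stationary point with $s\le0$ is the origin. By Proposition 2, it suffices to construct $V_k$ and $\Omega_k$ with $\Omega_k\subset\{s<r\}$. Our functions $V_k$ will vanish near $(-1,0)$.

The mean step is $-a_kb(x)$. The $j$th component of $b$ is an average of $\partial_jf$ along the edges of the cube $x+c_k[-1,1]^d$ parallel to the $j$th axis. Write $b=b^0+b^1$, where $b^0$ comes from $f_0$. Then

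$$b_s^0\ge0,\qquad|b_s^1|\le(|s|+c_k)^p,\qquad|b^1|\le\min\{\kappa_0/2,\ C(|x|+c_k)^p\}.\tag{19}$$

*Case $\alpha+\beta>1$.* Take $\Omega_k=\{s<0\}$ and $V_k=\min\{1,(1+s/r)_+^2\}$. Then $V_{k+1}\le V_k$. A second-order expansion of $(1+s/r)_+^2$ and (19) give

$$\epsilon_k=Ca_k\big(r^{p-1}+T_kr^{-2}\big),$$

which is summable.

*Case $\alpha+\beta\le1$.* Now $d\ge2$ and $a_kT_k\ge\kappa/k$. For $k\ge k_0$, replace $\xi_k$ by $\xi_k1\{|\xi_k|\le\log^2k\}$. For large $k_0$, this changes the path with probability less than $1/4$. By symmetry of $\Delta_k$, the mean step is unchanged. The steps now have length $o(T_k)$ and second moment matrix $2a_kT_k(I+o(1))$.

Put $R=T_k/r$, $\nu=d-1-\eta$, and $t=|x-(2R,0)|$. We have $c_k\ll T_k\ll R\ll r$. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define

$$\Psi(t)=12(8R)^\nu\int_t^\infty z^{-\nu}\zeta(z/r)\,dz,\qquad U_1=s-\frac{s^2}{4r}+\Psi(7R),\qquad U_2=\Psi(t).$$

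Where $t\le9R$, we have $|s-s^2/(4r)|\le12R$. Consequently, $U_1\le U_2$ for $t\le6R$, and $U_2\le U_1$ for $8R\le t\le9R$. Set

$$U=\begin{cases}U_1,&s\ge R,\\ \min(U_1,U_2),&s<R,\ t\le9R,\\ U_2,&s<R,\ t>9R.\end{cases}$$

This function is nonnegative for $s\le2r$. Take

$$\Omega_k=\{f_0<R/2,\ s<r\},\qquad V_k=U_+/r+Y^p,\qquad Y=(4f_0/R-1)_+ .$$

At the first exit, either $Y\ge1$ or $U/r\ge3/4$.

Let $x\in\Omega_k$. If $s\ge3R/4$, then $|y|<3R/4$, so $U=U_1$ within distance $o(R)$ of $x$. If $s<3R/4$, use $U_1$ for $t\le6R$, use $U_2$ for $t>8R$, and use the smaller of the two in between. In all cases, the chosen function equals $U$ at $x$ and bounds $U$ from above after the step, at time $k+1$. It remains to estimate three expected increments.

*a) The increment of $U_1/r$.* Here $|s|\le r$. By (19), the increment is at most

$$Ca_kr^{p-1}-\kappa a_kT_kr^{-2}+C/k,$$

where the last term accounts for the changes in $r$ and $R$. This is negative for large $p$ and $k$.

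*b) The increment of $U_2/r$.* Here $s<3R/4$ and $t>6R$. Thus $|y|\ge3R$ or $s<-3R$, and $f_0=s_+$ on the cube about $x$. Hence $b^0$ points in the positive $s$ direction, and $-b^0\cdot\nabla U_2\le0$.

For $t\le r/3$, we have $\operatorname{tr}\nabla^2U_2=-12\eta(8R)^\nu t^{-\nu-1}$. The increment is then at most

$$R^\nu t^{-\nu}\Big(Ca_kr^{p-1}-\frac{\kappa a_kT_k}{rt}+\frac Ck\Big)\le0 .$$

For $t>2r$, the increment is zero. In the remaining range, it is at most

$$Ca_kT_kR^\nu r^{-\nu-2}\le Ck^{-\alpha-d\beta+(2d+1)\eta}.$$

This is summable for small $\eta$, because $\alpha+d\beta>1$.

*c) The increment of $Y^p$.* It is zero if $f_0\le R/5$. Otherwise, $b^0=\nabla f_0+o(1)$, so $b\cdot\nabla f_0\ge\kappa$ by (19). A step changes $Y$ by $o(r)$. The increment is therefore at most

$$\frac{a_k}{R}\big[-\kappa Y^{p-1}+Cr(Y+r)^{p-2}\big]+\frac Ck(Y+r)^{p-1}.$$

Since $ka_k/R\to\infty$, this is at most $Ca_kr^{p-1}/R$, which is summable for large $p$.

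These estimates give the required sequence $\epsilon_k$. ∎

## REFERENCES

[1] P. Bianchi, W. Hachem, and S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," *Math. Oper. Res.*, vol. 49, 2024.

[2] A. Daniilidis and D. Drusvyatskiy, "Pathological subgradient dynamics," *SIAM J. Optim.*, vol. 30, 2020.

[3] D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," *Found. Comput. Math.*, vol. 26, 2026.

[4] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

[5] J. A. Fill, "Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process," *Ann. Appl. Probab.*, vol. 1, 1991.

[6] S. B. Gelfand and S. K. Mitter, "Recursive stochastic algorithms for global optimization in $\mathbb R^d$," *SIAM J. Control Optim.*, vol. 29, 1991.

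[7] A. M. Gupal, "A method for the minimization of almost-differentiable functions," *Cybernetics*, vol. 13, 1977.

[8] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, 1988.

[9] Y. He, M. C. Fu, and S. I. Marcus, "Convergence of simultaneous perturbation stochastic approximation for nondifferentiable optimization," *IEEE Trans. Automat. Contr.*, vol. 48, 2003.

[10] R. Holley and D. Stroock, "Simulated annealing via Sobolev inequalities," *Comm. Math. Phys.*, vol. 115, 1988.

[11] K. Karatapanis, "One-dimensional system arising in stochastic gradient descent," *Adv. Appl. Probab.*, vol. 53, 2021.

[12] K. A. Khan and Y. Yuan, "Constructing a subgradient from directional derivatives for functions of two variables," arXiv:2001.10670, 2020.

[13] H. Li and J. C. Spall, "Zeroth-order Langevin Monte Carlo via SPSA under noisy function measurements," arXiv:2608.07837, 2026.

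[14] J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," arXiv:2610.11298, 2026.

[15] S. Li and J. Hu, "Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance," arXiv:2610.07777, 2026.

[16] J. L. Maryak and D. C. Chin, "Global random optimization by simultaneous perturbation stochastic approximation," *IEEE Trans. Automat. Contr.*, vol. 53, 2008.

[17] M. R. Metel and A. Takeda, "Perturbed iterate SGD for Lipschitz continuous loss functions," arXiv:2003.07606, 2020.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[19] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 37, 1992.

[20] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inform. Control*, vol. 2, 1959.

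[21] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834. Springer, 2004.

[22] Y. Zhang, P. Liang, and M. Charikar, "A hitting time analysis of stochastic gradient Langevin dynamics," in *Proc. Conf. Learning Theory*, 2017.
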